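\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\bf Generic Divergence, at Sharp Rates, of Perturbation Series for a Robust Epstein--Zin Insurer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad
We study the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation of an ambiguity-averse Epstein--Zin insurer facing an Ornstein--Uhlenbeck Sharpe ratio. Guo, Li and Zhou solved it explicitly for two values of the elasticity of intertemporal substitution (EIS): the value $1$, and a value $\varphi_*$ fixed by the other parameters. We show that three standard perturbation series cannot extend these solutions. For almost every parameter vector, the formal expansions in the time to maturity, in the factor volatility, and around unit EIS have radius of convergence zero. The $N$-th roots of their $N$-th coefficients have exact orders $\sqrt{N/\log N}$, $\sqrt N$ and $N$, in the sense of a positive and finite upper limit. For the third series we assume that risk aversion plus ambiguity aversion exceeds one. For the first series we also determine all exceptional preferences. It always has positive radius if the EIS is $1$ or $\varphi_*$. For every other EIS, it has radius zero for almost every market, discount rate and state.

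\smallskip
\noindent{\bf JEL Classification}\quad G22 $\cdot$ G11 $\cdot$ C63

\section{Introduction}

Consumption and investment problems with predictable returns are rarely solved exactly. In the Ornstein--Uhlenbeck (O-U) model of Kim and Omberg \cite{KO}, Wachter \cite{Wa} found the optimal consumption for power utility in a complete market. Kraft et al.\ \cite{KSS13} treated Epstein--Zin preferences in incomplete markets when the EIS is tied to risk aversion and correlation. Pu and Zhang \cite{PZ} added model uncertainty. Guo et al.\ \cite{GLZ} carried this approach over to an insurer that also buys reinsurance. Let $\Gamma$ be the sum of risk aversion and ambiguity aversion, and $\rho$ the correlation between the stock and the factor. Their explicit solutions require the EIS $\varphi$ to equal $1$ or
\begin{equation}\label{phistar}
\varphi_*:=2-\Gamma+\frac{(1-\Gamma)^2}{\Gamma}\rho^2 .
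\end{equation}
For other values they use the Campbell--Shiller log-linearization.

Optimal strategies are known to exist without such a relation in several non-robust settings; see Kraft et al.\ \cite{KSS17}, Xing \cite{Xing}, and Bayraktar and Lawless \cite{BL}. To obtain formulas, however, one usually perturbs a solvable case. Campbell and Viceira \cite{CV} used a log-linearization that is exact at unit EIS, and Hansen et al.\ \cite{HHL} expanded around unit EIS. Caldara et al.\ \cite{CFRY} assessed small-noise perturbation for recursive preferences numerically. Kumar and Nasralah \cite{KN} justified a first-order short-horizon expansion for utility of terminal wealth. These works concern approximations of low order. The analyticity results of Mostovyi et al.\ \cite{MSZ} concern the wealth variable.

In the model of \cite{GLZ}, each of these expansions can be continued to all orders. A convergent one would give an exact solution beyond the two known cases. We therefore ask:
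\begin{enumerate}
\item Does the short-horizon, the small-noise or the unit-EIS series converge?
\item If not, how fast do the coefficients grow?
\item Is there a third value of the EIS at which the short-horizon series converges for a non-negligible set of markets?
\end{enumerate}

The closest divergence results that we know are due to \L ysik \cite{Ly03,Ly09}, in the tradition of Kovalevskaya's example. He showed that the time series of certain semilinear heat and Burgers equations diverge for particular data, such as $1/(1+x^2)$. In our equation the datum is constant, the coefficients are polynomials, and the terms have mixed signs. At $\varphi=\varphi_*$ the divergent contributions cancel completely. We know of no earlier answer to the three questions, even without reinsurance and ambiguity. Our contributions are as follows.

First, we prove that all three series diverge for almost every parameter vector, with matching upper and lower bounds on the growth of the coefficients (Theorems \ref{thmAB} and \ref{thmE}). The lower bounds hold along a subsequence, and the unit-EIS result assumes $\Gamma>1$. We transfer the growth from non-economic parameter values at which nothing cancels. The principle that one divergent member of a polynomial family forces generic divergence is known; see Levenberg and Molzon \cite{LM} and P\'erez-Marco \cite{PM}. Two of our three families are not polynomial, and we first prove uniform factorial bounds for them in a complex domain.

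Second, we answer the third question in the negative for \emph{every} $\Gamma>0$ and $\rho\in[-1,1]$ (Theorem \ref{thmD}). This requires control of the cancellations. We show that convergence forces all but finitely many of a sequence of explicit polynomials to vanish at $(1-\varphi_*)/(1-\varphi)$. A congruence modulo large primes shows that this happens only for $\varphi=\varphi_*$.

Section \ref{s2} recalls two tools from potential theory. Section \ref{s3} introduces the model, the series and an auxiliary equation. Section \ref{s4} gives the rates, and Section \ref{s5} identifies the exceptional values of the EIS. Section \ref{s6} concludes. The Appendix contains the proofs.

\section{Conventions and propagation lemmas}\label{s2}

We write $[X^k]f$ for the coefficient of $X^k$ in $f$, and $\|f\|$ for the sum of the moduli of the coefficients of a polynomial. In estimates, $c$ and $C$ are positive constants that may change from line to line. Measure means Lebesgue measure, and $Z$ is a standard normal variable. The next two lemmas are known.

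Let $S\subset\R^d$ have positive measure. The Remez inequality of Brudnyi and Ganzburg \cite{BG}, combined with the Bernstein--Walsh and Cauchy inequalities, gives $\|f\|\le C_S^{\,n}\sup_S|f|$ for all polynomials of degree at most $n$, where $n\geq1$. With Egorov's theorem this yields the following.

\begin{lem}\label{remez}
Let $f_N$ be polynomials on $\R^d$ of degree $O(N)$, and let $\omega_N>0$. If $|f_N|^{1/N}=o(\omega_N)$ at each point of a set of positive measure, then $\|f_N\|^{1/N}=o(\omega_N)$. The same holds with $O$ in place of $o$.
\end{lem}

Now consider plurisubharmonic functions on a domain that are locally uniformly bounded above. Either they tend to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a plurisubharmonic function \cite{Ho}. In the second case that function equals the upper limit of the subsequence outside a pluripolar set \cite{BT}. Pluripolar sets meet $\R^d$ in null sets. Applying this to $N^{-1}\log|f_N|$ gives the second lemma.

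\begin{lem}\label{prop}
Let $f_N$ be holomorphic on a connected open set $\Omega\subset\mathbb C^d$, with $|f_N|^{1/N}$ locally uniformly bounded. If $|f_N|^{1/N}\to0$ on a subset of $\Omega\cap\R^d$ of positive measure, then $|f_N|^{1/N}\to0$ locally uniformly on $\Omega$.
\end{lem}

\section{Model formulation and perturbation series}\label{s3}

\subsection{Model formulation}

We use the model of \cite{GLZ}. With independent Brownian motions $W_1,W_2,W_3$, the factor and the insurer's wealth follow
\begin{align*}
\mathrm dm_t&=-\alpha m_t\dd t+\beta\big(\rho\dd W_{1,t}+\sqrt{1-\rho^2}\dd W_{2,t}\big),\\
\mathrm dX_t&=\big[rX_t+\pi_t(\sigma m_t+a-r)+\lambda\mu_1\theta_1q_t-c_t\big]\dd t+\sigma\pi_t\dd W_{1,t}+\sqrt{\lambda\mu_2}\,q_t\dd W_{3,t}.
\end{align*}
The controls are the stock holding $\pi$, the retention $q$ and the consumption $c$. Claims have intensity $\lambda$ and moments $\mu_1,\mu_2$, and $\theta_1$ is the reinsurer's loading. The insurer has Epstein--Zin preferences with risk aversion $\gamma\ne1$, EIS $\varphi$, discount rate $\delta$ and terminal utility $x^{1-\gamma}/(1-\gamma)$ at time $T$. Drift distortions are penalized as in Maenhout \cite{Ma}, with ambiguity aversion $\Phi\ge0$. Put
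\begin{gather*}
\Gamma=\gamma+\Phi,\qquad \nu=\frac{a-r}{\sigma},\qquad \bar r=r+\frac{\lambda\theta_1^2\mu_1^2}{2\Gamma\mu_2},\qquad \chi=\frac{(1-\Gamma)\rho}{\Gamma},\\
\eps=1-\varphi,\qquad \eps_*=1-\varphi_*=(\Gamma-1)\Big(1-\frac{\Gamma-1}{\Gamma}\rho^2\Big),\qquad s=\frac{\eps_*}{\eps}\quad(\varphi\neq1).
\end{gather*}
Then $\eps_*$ has the sign of $\Gamma-1$, and $s=1$ means $\varphi=\varphi_*$.

Let $\tau=T-t$ and write the candidate value function as $(xe^{u(\tau,m)})^{1-\gamma}/(1-\gamma)$. Thus $xe^u$ is the certainty equivalent, and the consumption--wealth ratio is $\delta^\varphi e^{\eps u}$. Substituting $g^k=e^{(1-\gamma)u}$ in \cite[equation (5.1)]{GLZ} turns the HJBI equation into
\begin{equation}\label{hjb}
\begin{aligned}
u_\tau={}&\frac{\beta^2}{2}\big(u_{mm}-\eps_*u_m^2\big)+\big(\chi\beta(m+\nu)-\alpha m\big)u_m\\
&+\frac{(m+\nu)^2}{2\Gamma}+\bar r+\frac{\delta\varphi-\delta^\varphi e^{\eps u}}{\eps},\qquad u(0,m)=0 .
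\end{aligned}
\end{equation}
The last term is entire in $\eps$ and equals $-\delta(1+u-\log\delta)$ at $\eps=0$. We let $m,\nu,\bar r\in\R$, $\alpha,\beta,\delta,\Gamma,\varphi>0$, $|\rho|\le1$ and $\tau\ge0$. All our results concern equation \eqref{hjb}, so no verification theorem is needed.

\subsection{Three perturbation series}

We consider the formal solutions
\[
u=\sum_{N\ge1}A_N\tau^N,\qquad u=\sum_{N\ge0}B_N\beta^N,\qquad u=\sum_{N\ge0}E_N(1-\varphi)^N
\]
of \eqref{hjb}. Each coefficient is a function of all the remaining variables.

In the \emph{short-horizon series}, the $A_N$ are polynomials in $m$, determined recursively. They are the Taylor coefficients of every solution that is smooth up to $\tau=0$.

In the \emph{small-noise series}, $B_0$ solves \eqref{hjb} with $\beta=0$. It exists for all $\tau\geq0$, because $e^{-\eps B_0}$ solves a linear transport equation with positive source; for $\eps=0$ the equation for $B_0$ is itself linear. Each later $B_N$ solves a linear transport equation with zero initial value.

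For the \emph{unit-EIS series} we assume $\Gamma>1$. Then $E_0$ is the unit-EIS solution, which is quadratic in $m$. Its Riccati equation is solvable for all $\tau\ge0$, since $\eps_*>0$. Each later $E_N$ is the unique polynomial in $m$ of degree at most $2N+2$ that vanishes at $\tau=0$ and satisfies \eqref{hjb} at order $\eps^N$. Its coefficients solve linear ordinary differential equations (ODEs).

\subsection{An auxiliary equation}

All three series derive from the problem
\begin{equation}\label{aux}
y_\tau=hy_{zz}+Qy_z^2+(b_0+b_1z)y_z+p_0+p_1z+p_2z^2+\eta e^y,\qquad y(0,z)=0,
\end{equation}
with free parameters $h$ and $P=(Q,b_0,b_1,p_0,p_1,p_2,\eta)$. Let $\sum_{N\geq1} y_N\tau^N$ be its formal solution. By induction, $y_N$ is a polynomial of degree at most $2N$ in $z$ and is homogeneous of degree $N$ in $(h,P)$. For $\varphi\ne1$, the function $y=\eps u$ solves \eqref{aux} with $h=\frac12$, $p_1=0$ and
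\begin{equation}\label{chart}
\begin{gathered}
z=\frac{m+\nu}{\beta},\quad Q=-\frac s2,\quad b_0=\frac{\alpha\nu}{\beta},\quad b_1=\chi\beta-\alpha,\\
p_0=\eps\bar r+\delta\varphi,\quad p_2=\frac{\eps\beta^2}{2\Gamma},\quad \eta=-\delta^\varphi .
\end{gathered}
\end{equation}
In the model $\eta<0$. Our lower bounds come from $\eta>0$.

\begin{pro}\label{low}
Let $Q=b_0=b_1=p_1=0$, and evaluate $y_N$ at $z=0$.

(a) For $(p_0,\eta)=(-1,1)$ and $k\geq1$, we have $L_k:=[h^kp_2^k]\,y_{3k-1}\ge48^{-k}k!$.

(b) For $(h,p_2,p_0,\eta)=(\frac12,1,0,1)$ and large $N$, we have $y_N\ge(cN/\log N)^{N/2}$.
\end{pro}

\begin{pro}\label{upA}
For $h=\frac12$ and any fixed $(z,P)$, we have $|y_N|\le(CN/\log N)^{N/2}$ for all $N\ge2$.
\end{pro}

For $h=0$, the characteristics of \eqref{aux} start from $(z,\varpi,y)=(\xi,0,0)$, where $\varpi$ stands for $y_z$, and satisfy
\begin{equation}\label{char}
\begin{gathered}
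\dot z=-2Q\varpi-b_0-b_1z,\qquad \dot\varpi=(b_1+\eta e^y)\varpi+p_1+2p_2z,\\
\dot y=-Q\varpi^2+p_0+p_1z+p_2z^2+\eta e^y .
\end{gathered}
\end{equation}

\begin{pro}\label{upH}
Suppose that for $(\xi,P)=(\xi_0,P_0)$ the solution of \eqref{char} exists on $[0,\tau_0]$ and has $\partial_\xi z\ne0$ there. Then \eqref{aux} has a formal solution $\sum_kh^kY_k(\tau,z,P)$ whose coefficients are holomorphic and satisfy $|Y_k|\le C^{k+1}k!$ on one complex neighborhood of $\{(\tau,z(\tau),P_0):0\le\tau\le\tau_0\}$.
\end{pro}

\section{The rates of divergence}\label{s4}

\subsection{Expansions under EIS $\ne1$}

\begin{thm}\label{thmAB}
(i) Fix $\Gamma\ne1$ and $\rho$. For almost every $(m,\varphi,\alpha,\beta,\nu,\bar r,\delta)$,
\[
0<\limsup_{N\to\infty}\frac{|A_N|^{1/N}}{\sqrt{N/\log N}}<\infty .
\]
(ii) For almost every $(\tau,m,\Gamma,\rho,\varphi,\alpha,\nu,\bar r,\delta)$,
\[
0<\limsup_{N\to\infty}\frac{|B_N|^{1/N}}{\sqrt N}<\infty .
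\]
Both upper limits are finite at every point with $\varphi\ne1$.
\end{thm}

\subsection{Expansion around EIS $=1$}

\begin{thm}\label{thmE}
Fix $\Gamma>1$ and $\delta>0$. For almost every $(\tau,m,\rho,\alpha,\beta,\nu,\bar r)$,
\[
0<\limsup_{N\to\infty}\frac{|E_N|^{1/N}}{N}<\infty .
\]
The upper limit is finite at every point.
\end{thm}

\begin{rem}
At almost every point, the partial sums of the unit-EIS series are therefore unbounded for every $\varphi\ne1$, however close to $1$. Logarithms preserve convergence, so wherever one of the three series has radius zero, so does the corresponding series for the consumption--wealth ratio.
\end{rem}

\section{The exceptional values of the EIS}\label{s5}

The null set in Theorem \ref{thmAB}(i) could contain further relations like \eqref{phistar} among $\varphi$, $\Gamma$ and $\rho$. The next theorem shows that it contains none.

\begin{thm}\label{thmD}
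Fix any $\Gamma>0$, $\rho\in[-1,1]$ and $\varphi>0$.

(i) If $\varphi\in\{1,\varphi_*\}$, the short-horizon and small-noise series have positive radius of convergence for all values of the other variables.

(ii) If $\varphi\notin\{1,\varphi_*\}$, the short-horizon series has radius zero for almost every $(m,\alpha,\beta,\nu,\bar r,\delta)$.
\end{thm}

The obstruction behind (ii) is explicit. Let
\begin{equation}\label{F}
F(w)=(1+sw)^{1-1/s}=\sum_{d\ge0}f_dw^d,\qquad f_d=\frac1{d!}\prod_{i=0}^{d-1}(s-1-is),
\end{equation}
with $F(w)=e^{-w}$ for $s=0$. For $n\ge2$, define $t_1,\dots,t_{n-1}$ and $R_n$ in $\mathbb Q[s]$ by
\begin{equation}\label{R}
j(n-j)\,t_j=[X^{j-1}]F\Big(\sum_{1\le i<j}t_iX^i\Big),\qquad R_n=[X^{n-1}]F\Big(\sum_{1\le i<n}t_iX^i\Big).
\end{equation}
We shall see that convergence on a set of positive measure forces $R_n(s)=0$ for all large $n$. All $R_n$ vanish at $s=1$, where $F\equiv1$. They also have other roots; for instance, $R_3=(s-1)(2s-3)/8$.

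\begin{pro}\label{arith}
For every real $s\ne1$, there are infinitely many $n$ with $R_n(s)\ne0$.
\end{pro}

\begin{rem}
Let $\varphi\notin\{1,\varphi_*\}$. By Fubini's theorem, for almost every $(\alpha,\beta,\nu,\bar r,\delta)$ no solution of \eqref{hjb} is analytic near any point $(0,m)$. The solutions in \cite{GLZ} are analytic there. So is any formula built in finitely many steps from analytic functions by composition, regular analytic ODEs and integration over compact intervals. For formulas of this kind, the restriction on $\varphi$ in \cite[Assumption 4.1]{GLZ} cannot be relaxed.
\end{rem}

\section{Conclusion}\label{s6}

For almost all parameters, raising the order of the short-horizon, the small-noise or (for $\Gamma>1$) the unit-EIS expansion does not lead to a solution of the insurer's HJBI equation. We have found the rate of divergence in each case. For the short-horizon series, the EIS values treated in \cite{GLZ} are the only exceptional ones. We have not classified the exceptional values for the small-noise series. Our results do not limit the accuracy of a fixed low-order truncation, of resummation, or of iterative schemes such as that of \cite{KSS17}.

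\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Proposition \ref{low}:}

In both cases $y$ has nonnegative coefficients as a series in $(\tau,z,h,p_2)$. Using only the term $hy_{zz}$ in $k$ successive steps of the recursion gives
\begin{equation}\label{heat}
[\tau^{M+k}z^0h^kp_2^k]y\ge\frac{(2k)!\,M!}{(M+k)!}[\tau^Mz^{2k}h^0p_2^k]y\ge\frac{k!}{2^{M+k}}[\tau^Mz^{2k}h^0p_2^k]y ,
\end{equation}
because the first fraction equals $k!\binom{2k}{k}/\binom{M+k}{k}$.

(a) Put $l_k=[\tau^{2k-1}z^{2k}h^0p_2^k]y$. Then $l_1=1$, and the term $y^2/2$ gives $(2k-1)l_k\ge\frac12\sum_{i=1}^{k-1}l_il_{k-i}$. By induction $l_k\ge6^{1-k}$. Now apply \eqref{heat} with $M=2k-1$.

(b) For $h=0$ the solution is $\tau p_2z^2-\log\big(1-\int_0^\tau e^{tp_2z^2}\dd t\big)$. For $n\ge1$, its coefficient of $\tau^{k+n}z^{2k}p_2^k$ is
\[
\frac1{n\,k!}\int_{[0,1]^n}(x_1+\dots+x_n)^k\dd x\ge\frac{(n/2)^k}{n\,k!},
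\]
by Jensen's inequality. For $N=2k+n$ and $h=\frac12$, \eqref{heat} gives $y_N\ge2^{-N}(n/4)^k/n$. Choose $n\equiv N\pmod2$ with $0\le n-N/\log N<2$. Then $n^{k/N}=n^{1/2}n^{-n/(2N)}\ge c\sqrt n$, which proves (b). \qed

\subsection*{Proof of Proposition \ref{upA}:}

\noindent{\bf Step 1: A normal form.} Write $Q=-s/2$. For $\eta=0$, \eqref{aux} has a solution $y^0$ that is quadratic in $z$, with coefficients holomorphic near $\tau=0$. Following the power transformation of Zariphopoulou \cite{Za}, put $w=(e^{-s(y-y^0)}-1)/s$, or $w=y^0-y$ if $s=0$. With $F$ as in \eqref{F},
\[
w_\tau=\tfrac12w_{zz}+(\tilde b_0+\tilde b_1z)w_z-\eta e^{y^0}F(w),\qquad \tilde b_0(\tau)+\tilde b_1(\tau)z:=b_0+b_1z-sy^0_z .
\]
Introduce coordinates $\theta=\theta(\tau)$ and $\zeta=a_1(\tau)z+a_0(\tau)$ by
\[
a_1'=\tilde b_1a_1,\quad a_0'=\tilde b_0a_1,\quad\theta'=a_1^2,\qquad a_1(0)=1,\quad a_0(0)=\theta(0)=0 .
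\]
They do not depend on $\eta$. The equation becomes $w_\theta=\frac12w_{\zeta\zeta}-\eta e^{\Lambda}F(w)$, where $\Lambda=y^0-\log\theta'$ is quadratic in $\zeta$ and vanishes at $\theta=0$. Expanding $w=\sum_{j\ge1}(-\eta)^jw_j$ and using Duhamel's formula, we get
\begin{equation}\label{duh}
w_j(\theta,\zeta)=\int_0^\theta\E\,S_j\big(\vt,\zeta+\sqrt{\theta-\vt}\,Z\big)\dd\vt,\qquad S_j=e^{\Lambda}\,[X^{j-1}]F\Big(\sum_{i<j}w_iX^i\Big).
\end{equation}

\noindent{\bf Step 2: Bounds in the complex domain.} Choose $K$ with $|\Lambda|\le K|\theta|(1+|\zeta|^2)$ for small complex $\theta$ and all $\zeta\in\mathbb C$. Let $M(X)=\sum_{j\geq1} M_jX^j$ be the holomorphic solution of $M=2X\sum_d|f_d|M^d$, so that $M_j\le C^j$. We claim that, for small $\theta$ with $4jK|\theta|^2\le1$,
\begin{equation}\label{wj}
|w_j(\theta,\zeta)|\le M_j|\theta|^je^{jK|\theta|(1+|\zeta|^2)} .
\end{equation}
Integrate in \eqref{duh} along the segment from $0$ to $\theta$, and put $A=jK|\vt|$ and $d=|\theta|-|\vt|$. Then $2Ad\le\frac12$ and $A/(1-2Ad)\le jK|\theta|$. Hence
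\[
\E\,e^{A|\zeta+\sqrt{\theta-\vt}Z|^2}\le(1-2Ad)^{-1/2}e^{A|\zeta|^2/(1-2Ad)}\le2e^{jK|\theta||\zeta|^2},
\]
and \eqref{wj} follows by induction. These bounds also show that the integrals \eqref{duh} are holomorphic and solve their heat equations. Their Taylor series are therefore the formal ones.

\medskip
\noindent{\bf Step 3: Taylor coefficients.} Since $y-y^0$ is a holomorphic function of $w$ vanishing at $0$, \eqref{wj} gives $|[\eta^n]y|\le(C|\tau|)^n$ for fixed $z$, $n\ge1$ and $|\tau|\le c/\sqrt n$. Cauchy's estimate gives $|[\eta^n]y_N|\le C^Nn^{(N-n)/2}$ for $1\le n\le N$. The term with $n=0$ is at most $C^N$.

Write $n=xN/\log N$. If $x\le1$, then $n^{1-n/N}\le N/\log N$. If $x>1$ and $N$ is large, then $\log n\ge\frac12\log N$, so $n^{1-n/N}\le xe^{-x/2}N/\log N\le N/\log N$. Summing over $n$ proves the proposition. \qed

\subsection*{Proof of Proposition \ref{upH}:}

We use the classical Nagumo norms; see, e.g., \cite{CRSS}. Let $\tau$ range over a small convex complex neighborhood of $[0,\tau_0]$, let $|\xi-\xi_0|<\varrho\le1$ with $\varrho$ small, and let $P$ be near $P_0$. Near the closure of this set, the characteristics define a holomorphic $Y_0$, and $(\tau,\xi)$ are coordinates. In them $\partial_z$ becomes $D=(\partial_\xi z)^{-1}\partial_\xi$, and $U=\sum_{k\ge1}h^kY_k$ is determined by
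\[
U_\tau-\eta e^{Y_0}U=hD^2(Y_0+U)+Q(DU)^2+\eta e^{Y_0}(e^U-1-U),\qquad U|_{\tau=0}=0 .
\]
Put $|f|_{k,j}=\sup e^{-k|\tau|}(\varrho-|\xi-\xi_0|)^j|f|$. These norms decrease in both indices and satisfy
\[
|f\tilde f|_{k+k',j+j'}\le|f|_{k,j}|\tilde f|_{k',j'},\qquad|Df|_{k,j+1}\le C(j+1)|f|_{k,j}.
\]
The second bound is Cauchy's estimate on a disc of radius $(\varrho-|\xi-\xi_0|)/(j+2)$. Moreover, if $f_\tau-\eta e^{Y_0}f=\tilde f$ and $f|_{\tau=0}=0$, integration along segments gives $|f|_{k,j}\le C|\tilde f|_{k,j}/k$.

Set $M_k=|Y_k|_{k,2k-2}/k!$ and $M=\sum_{k\geq1} M_kX^k$. Then $M_1<\infty$, and for $k\ge2$,
\[
M_k\le C\Big(M_{k-1}+\sum_{i=1}^{k-1}\frac{i(k-i)}{k\binom ki}M_iM_{k-i}+[X^k](e^M-1-M)\Big).
\]
The fractions are at most $1$. So $M$ is majorized by the solution $\hat M$, with $\hat M(0)=0$, of
\[
\hat M=M_1X+C\big(X\hat M+\hat M^2+e^{\hat M}-1-\hat M\big).
\]
This solution is holomorphic at $0$ by the implicit function theorem. Hence $M_k\le C^k$, and it remains to restrict to $|\xi-\xi_0|<\varrho/2$. \qed

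\subsection*{Proof of Theorem \ref{thmAB}:}

\noindent{\bf Step 1: Part (i).} Under \eqref{chart} we have $\eps A_N=y_N$, so Proposition \ref{upA} gives the upper bound. Since $\eps_*\ne0$, we can recover $\varphi,\delta,\beta,\alpha,\nu,\bar r,m$ smoothly and in this order from $Q,\eta,p_2,b_1,b_0,p_0,z$. Thus \eqref{chart} maps sets of positive measure to sets of positive measure in $\R^7$. If the upper limit vanished on such a set, Lemma \ref{remez} would give $\|y_N\|^{1/N}=o(\sqrt{N/\log N})$, where $h=\frac12$ and $p_1=0$. This contradicts Proposition \ref{low}(b).

\medskip
\noindent{\bf Step 2: The upper bound in (ii).} Now take $z=m$. Put $p_2=\eps/(2\Gamma)$, $\bar p=\eps\bar r+\delta\varphi$ and $\eta=-\delta^\varphi$. Then $y=\eps u$ solves \eqref{aux} with $h=\beta^2/2$ and
\[
P(\beta)=\big(-s\beta^2/2,\ \chi\beta\nu,\ \chi\beta-\alpha,\ p_2\nu^2+\bar p,\ 2p_2\nu,\ p_2,\ \eta\big).
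\]
For $P(0)$ the characteristics have $z=\xi e^{\alpha\tau}$. They exist for all real $\xi$ and $\tau\ge0$, because $e^{-y}$ and $\varpi$ solve linear ODEs and $\eta<0$ keeps $e^{-y}$ positive. So Proposition \ref{upH} applies. By uniqueness along characteristics, $\eps\sum B_N\beta^N$ is the expansion in $\beta$ of $\sum_k(\beta^2/2)^kY_k(\tau,m,P(\beta))$. Cauchy's estimate in $\beta$ gives
\[
|B_N|\le C^{N+1}\lfloor N/2\rfloor!
\]
on a complex neighborhood, independent of $N$, of each real point with $\tau\ge0$ and $\varphi\neq1$.

\medskip
\noindent{\bf Step 3: Propagation to $\tau=0$.} Suppose $|B_N|^{1/N}=o(\sqrt N)$ on a set of positive measure. We may assume that it lies in one of the two convex real parameter regions given by $\varphi<1$ and $\varphi>1$, with $\tau\geq0$. Cover that region by complex balls centered at its points, on which Step 2 holds. Two balls that meet share an open piece of the region, so the local extensions of $B_N$ agree. Apply Lemma \ref{prop} to $N^{-N/2}B_N$ on the union of the balls. Then $|B_N|^{1/N}=o(\sqrt N)$ uniformly on a complex neighborhood of each point of the region with $\tau=0$. By Cauchy's estimate in $\tau$,
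\[
H_k:=\eps\,[\tau^{3k-1}]B_{2k}=[\beta^{2k}]\,y_{3k-1}\big(m,\beta^2/2,P(\beta)\big)
\]
satisfies $|H_k|^{1/k}=o(k)$ on an open set of real parameters.

\medskip
\noindent{\bf Step 4: The contradiction.} The function $H_k$ is a polynomial of degree $O(k)$ in $(m,s,\chi,\alpha,\nu,p_2,\bar p,\eta)$. These eight quantities are local coordinates where $\Gamma\ne1$. Indeed, the identity $2sp_2+\chi^2=1-1/\Gamma$ determines $\Gamma$, and then $\varphi,\rho,\delta,\bar r$ follow. Lemma \ref{remez} gives $\|H_k\|^{1/k}=o(k)$. But the value of $H_k$ at $(0,0,0,0,0,1,-1,1)$ is $2^{-k}L_k\ge96^{-k}k!$, by Proposition \ref{low}(a). \qed

\subsection*{Proof of Theorem \ref{thmE}:}

\noindent{\bf Step 1: The upper bound.} Put $\eps=\omega^2$, $z=\omega m$ and $y=\omega^2u$. Then \eqref{hjb} becomes \eqref{aux} with $h=\beta^2\omega^2/2$ and
\[
P(\omega)=\Big(-\frac{\beta^2\eps_*}{2},\ \omega\chi\beta\nu,\ \chi\beta-\alpha,\ \delta+\omega^2\Big(\frac{\nu^2}{2\Gamma}+\bar r-\delta\Big),\ \frac{\omega\nu}{\Gamma},\ \frac1{2\Gamma},\ -\delta^{1-\omega^2}\Big).
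\]
For $P(0)$ and $\xi=0$, the solution of \eqref{char} is identically zero. Along it, $J=\partial_\xi z$ and $\Pi=\partial_\xi\varpi$ satisfy
\[
\dot J=-b_1J+\beta^2\eps_*\Pi,\qquad\dot\Pi=(b_1-\delta)\Pi+J/\Gamma,\qquad J(0)=1,\quad\Pi(0)=0 .
\]
The off-diagonal coefficients are positive because $\Gamma>1$. Hence $J>0$ for all $\tau\ge0$, and Proposition \ref{upH} applies.

Expand $\sum_k(\beta^2\omega^2/2)^kY_k(\tau,\omega m,P(\omega))$ in $\omega$. The constant term is zero. The series is even, since \eqref{aux} is invariant under $(z,b_0,p_1)\mapsto-(z,b_0,p_1)$. The coefficient of $\omega^j$ is a polynomial in $m$ of degree at most $j$. After division by $\omega^2$ the series solves \eqref{hjb} formally, so by uniqueness the coefficient of $\omega^{2N+2}$ is $E_N$. Cauchy's estimate gives $|E_N|\le C^{N+1}(N+1)!$ on a complex neighborhood, independent of $N$, of each real point with $\tau\ge0$.

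\medskip
\noindent{\bf Step 2: The lower bound.} Suppose $|E_N|^{1/N}=o(N)$ on a set of positive measure. As in Step 3 of the previous proof, $H_k:=[\tau^{3k-1}]E_{k-1}$ satisfies $|H_k|^{1/k}=o(k)$ for all $(m,\rho,\alpha,\beta,\nu,\bar r)$. Take $z,b_0,b_1$ from \eqref{chart} and put $\mu=\beta^2/(2\Gamma)$. Then \eqref{hjb} reads
\[
u_\tau=\tfrac12(u_{zz}-\eps_*u_z^2)+(b_0+b_1z)u_z+\mu z^2+\bar r+\eps^{-1}(\delta\varphi-\delta^\varphi e^{\eps u}).
\]
So $H_k$ is a polynomial of degree $O(k)$ in $(z,\eps_*,b_0,b_1,\mu,\bar r)$. For fixed $\Gamma>1$ these are coordinates on the region $0<\rho<1$. Lemma \ref{remez} gives $\|H_k\|^{1/k}=o(k)$.

To find the coefficient of the monomial $\mu^k$ in $H_k$, set $\eps_*=b_0=b_1=\bar r=0$. Then $y=\eps u$ solves \eqref{aux} with $h=\frac12$, $p_2=\eps\mu$, $p_0=\delta\varphi$, $\eta=-\delta^\varphi$ and all other parameters zero. The required coefficient is $[\eps^k\mu^k]y_{3k-1}$ at $z=0$. It equals $[p_2^k]y_{3k-1}$ at $z=0$ and $(p_0,\eta)=(\delta,-\delta)$.

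Rescaling $z$ shows that each monomial of $y_{3k-1}|_{z=0}$ has equal degrees in $h$ and $p_2$. The coefficient of $h^kp_2^k$ is therefore homogeneous of degree $k-1$ in $(p_0,\eta)$. Thus the required coefficient is $2^{-k}(-\delta)^{k-1}L_k$, and Proposition \ref{low}(a) gives a contradiction. \qed

\subsection*{Proof of Proposition \ref{arith}:}

\noindent{\bf Step 1: A congruence.} Let $n=\ell+1$ with $\ell$ an odd prime, and treat $s$ as an indeterminate. Let $\mathcal O\subset\mathbb Q[s]$ be the ring of polynomials whose denominators are prime to $\ell$. Then $f_d\in\mathcal O$ for $d<\ell$. Put $\hat t_j=\ell^jt_j$ and $\hat t=\sum_j\hat t_jX^j$. By \eqref{R},
\[
j(\ell+1-j)\,\hat t_j=\ell\,[X^{j-1}]F(\hat t),\qquad\ell^\ell R_{\ell+1}=[X^\ell]F(\hat t).
\]
Successively, $\hat t_1=1$, then $\hat t_j\in\ell\mathcal O$ for $2\le j\le\ell-1$, and then $\hat t_\ell\in f_{\ell-1}+\ell\mathcal O$. Apart from $f_\ell\hat t_1^{\,\ell}$ and $f_1\hat t_\ell$, each term of $[X^\ell]F(\hat t)$ has its coefficient in $\mathcal O$ and contains some $\hat t_j$ with $2\le j\le\ell-1$. Hence
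\begin{equation}\label{cong}
\ell^\ell R_{\ell+1}-f_\ell-f_1f_{\ell-1}\in\ell\mathcal O .
\end{equation}
Modulo $\ell$ we have $\prod_{i=0}^{\ell-1}(s-1-is)\equiv(s-1)^\ell-(s-1)s^{\ell-1}\equiv s^{\ell-1}-1$. With Wilson's theorem, \eqref{cong} gives
\begin{equation}\label{cong2}
\ell^{\ell+1}R_{\ell+1}\in1-s^{\ell-1}+\ell\mathcal O .
\end{equation}

\noindent{\bf Step 2: Zero or irrational $s$.} By \eqref{cong2}, $R_{\ell+1}$ vanishes neither at $0$ nor at a transcendental number. Let $s$ be algebraic and irrational, with primitive minimal polynomial $V$ over $\mathbb Z$. Suppose that $R_{\ell+1}(s)=0$ and that $\ell$ does not divide the leading coefficient of $V$. Then $V$ divides $\ell^{\ell+1}R_{\ell+1}$ in $\mathcal O$, so by \eqref{cong2} it splits into linear factors modulo $\ell$. However, an irreducible polynomial of degree at least two has no root modulo infinitely many primes \cite{Se}. So $R_{\ell+1}(s)\neq0$ for infinitely many $\ell$.

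\medskip
\noindent{\bf Step 3: Rational $s\ne0,1$.} Put $p=1-1/s\ne0$, so that $f_d=s^d\binom pd$. If $p$ is a positive integer, induction in \eqref{R} shows that $t_j/s^{j-1}>0$ and $R_n/s^{n-1}>0$. Otherwise we use
\[
f_\ell+f_1f_{\ell-1}=s^\ell\binom p{\ell-1}\Big(\frac{p+1}{\ell}+p-1\Big).
\]
By \eqref{cong}, it suffices to show that this number has $\ell$-adic valuation zero for large $\ell$. For $p=-1$ it equals $-2s^\ell$. For $p\ne-1$, write $p=A/B$ with integers $A,B$, and let $\ell$ be large. The last factor has valuation $-1$. Exactly one $i\in\{0,\dots,\ell-1\}$ has $\ell\mid A-Bi$, and $i\neq\ell-1$ because $\ell\nmid A+B$. Since $0<|A-Bi|<\ell^2$, the binomial coefficient has valuation exactly $1$. \qed

\subsection*{Proof of Theorem \ref{thmD}:}

Part (i) follows from the known solutions \cite{GLZ,KSS13}. For $\varphi=1$, $u$ is quadratic in $m$. For $\varphi=\varphi_*\ne1$, the function $e^{-\eps u}$ solves a linear equation and equals $e^{V(\tau,m)}+\delta^\varphi\int_0^\tau e^{V(t,m)}\dd t$, with $V$ quadratic in $m$. In both cases the coefficients of the quadratic solve an ODE system that is polynomial in the unknowns and in $\beta$, and is linear for $\beta=0$. Hence $u$ is analytic in $\tau$ at $0$, and analytic in $\beta$ at $0$ for each $\tau$.

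For part (ii), fix $s\ne1$ and suppose that the radius is positive on a set of positive measure. We derive a contradiction in five steps.

\medskip
\noindent{\bf Step 1: Reduction to one equation.} For fixed $(\Gamma,\rho,\varphi)$, the six quantities $(z,b_0,b_1,p_0,p_2,\eta)$ in \eqref{chart} are coordinates. By Lemma \ref{remez}, $\|y_N\|\le C^N$ as a polynomial in them. We may therefore set $b_0=b_1=p_0=0$ and $p_2=\frac12$, and obtain a solution $y$ that is holomorphic in $(\tau,z,\eta)$ near the origin. Consequently, all the functions $w_n$ in \eqref{duh} extend holomorphically to one bidisc $|\theta|,|\zeta|<\varrho$.

Here $y^0=\frac12A(\tau)z^2+B(\tau)$ with $A'=1-sA^2$. It follows that $a_0=0$, $a_1^2=1-sA^2$ and $\theta=A$. Therefore
\[
e^{\Lambda}=\kappa(\theta)e^{g(\theta)\zeta^2/2},\qquad g(\theta)=\frac{\theta}{1-s\theta^2}.
\]
After shrinking $\varrho$, the functions $\kappa$ and $g$ are analytic on $(-\varrho,\varrho)$ and positive on $(0,\varrho)$.

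For real $j>\max(s,0)$, the function
\[
\psi_j(\vt)=\vt+\frac1{jg(\vt)}=\Big(1-\frac sj\Big)\vt+\frac1{j\vt},\qquad \vt>0,
\]
has its unique minimum at $\vt_j=(j-s)^{-1/2}$, with value $\Theta_j=2\sqrt{j-s}/j$. By Proposition \ref{arith} we can fix $n$ with $R_n(s)\ne0$, so large that, with $n'=n-\frac12$,
\[
\vt_n<\vt_{n'}<\Theta_n<\Theta_{n'}<\varrho .
\]
We show that $w_n$ blows up at $\Theta_n$. From now on all variables are real, and constants may depend on $n$.

\medskip
\noindent{\bf Step 2: Gaussian bounds up to $\Theta_n$.} Let $G=g$ on $[0,\vt_{n'}]$, and $G(\vt)=1/(n'(\Theta_{n'}-\vt))$ on $[\vt_{n'},\Theta_n]$. Then $\vt+1/(n'G(\vt))$ is the running minimum of $\psi_{n'}$. Hence $G\ge g$ and
\begin{equation}\label{G1}
\frac1{G(\vt)}-\frac1{G(\theta)}\ge n'(\theta-\vt),\qquad0<\vt\le\theta\le\Theta_n .
\end{equation}
Moreover,
\begin{equation}\label{G2}
nG(\vt)(\Theta_n-\vt)\le1\quad\text{on }[0,\Theta_n],\qquad\text{with equality only at }\vt_n .
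\end{equation}
On $(0,\vt_{n'}]$ this restates $\psi_n\ge\Theta_n$. On $[\vt_{n'},\Theta_n]$ the left side decreases, because $\Theta_n<\Theta_{n'}$.

For $d\geq0$, $D=1-Ad>0$ and bounded $f$, completing the square gives
\begin{equation}\label{tilt}
\E\big[e^{A(\zeta+\sqrt dZ)^2/2}f(\zeta+\sqrt dZ)\big]=D^{-1/2}e^{A\zeta^2/(2D)}\,\E f\big(\zeta/D+\sqrt{d/D}\,Z\big).
\end{equation}
Take $A=jG(\vt)$ and $d=\theta-\vt$, with $j\le n-1$. By \eqref{G1}, $D\ge1-j/n'>0$ and $A/D\le jG(\theta)$. Induction in \eqref{duh} now gives, on $[0,\Theta_n]\times\R$,
\begin{equation}\label{G3}
|w_j|\le Ce^{jG(\theta)\zeta^2/2}\quad(j\le n-1),\qquad|S_j|\le Ce^{jG(\theta)\zeta^2/2}\quad(j\le n).
\end{equation}
By \eqref{G2}, the integral \eqref{duh} for $w_n$ converges absolutely for $\theta<\Theta_n$.

\medskip
\noindent{\bf Step 3: The integral for $w_n$ is analytic on $[0,\Theta_n)$.} Iterate \eqref{duh} and write the integration times as $\theta x_1,\dots,\theta x_n$. Then $w_n$ is a finite linear combination of integrals, over compact sets of $x\in[0,1]^n$, of
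\[
\theta^n\prod_{i=1}^n\kappa(\theta x_i)\cdot\E\exp\Big(\frac12\sum_{i=1}^ng(\theta x_i)\big(\zeta+\sqrt\theta Z_i\big)^2\Big).
\]
Here $(Z_i)$ is a centered Gaussian vector whose covariance matrix $\Sigma$ is continuous in $x$ and independent of $\theta$. The estimates of Step 2, applied at fixed times, show that this expectation is finite for every such $x$ and every $\theta<\Theta_n$. With $\mathsf G=\operatorname{diag}(g(\theta x_i))$, the matrix $I-\theta\Sigma^{1/2}\mathsf G\Sigma^{1/2}$ is therefore positive definite, and the expectation equals
\[
\det(I-\theta\Sigma\mathsf G)^{-1/2}\exp\Big(\tfrac12\zeta^2\,\mathbf 1^\top\mathsf G(I-\theta\Sigma\mathsf G)^{-1}\mathbf 1\Big).
\]
By compactness, this extends holomorphically near each $\theta\in[0,\Theta_n)$, uniformly in $x$. So for $|\zeta|<\varrho$ the integral for $w_n$ agrees on $[0,\Theta_n)$ with the holomorphic extension of Step 1. In particular, it stays bounded as $\theta\uparrow\Theta_n$.

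\medskip
\noindent{\bf Step 4: Behavior for large $|\zeta|$.} Put $\tilde S_j=e^{-jg\zeta^2/2}S_j$ and $\tilde w_j=e^{-jg\zeta^2/2}w_j$. We claim that, locally uniformly in $\theta\in(0,\vt_{n'})$, as $|\zeta|\to\infty$,
\begin{align}
\zeta^{2j-2}\tilde S_j&\to d_j:=\kappa\,[X^{j-1}]F\Big(\sum_{i<j}c_iX^i\Big)&&(j\le n),\label{asS}\\
\zeta^{2j}\tilde w_j&\to c_j:=\frac{2d_j}{j(g'-jg^2)}&&(j\le n-1).\label{asw}
\end{align}
The denominators are positive, since $g'/g^2=\theta^{-2}+s>n'$ on this interval. The limit \eqref{asS} follows from \eqref{asw} for smaller indices.

To deduce \eqref{asw} from \eqref{asS}, put $d=\theta-\vt$, $D=1-jg(\vt)d$ and $\Delta=jg(\theta)-jg(\vt)/D$. By \eqref{tilt},
\[
\tilde w_j(\theta,\zeta)=\int_0^\theta D^{-1/2}e^{-\Delta\zeta^2/2}\,\E\tilde S_j\big(\vt,\zeta/D+\sqrt{d/D}\,Z\big)\dd\vt .
\]
By \eqref{G1}, $g(\vt)/D\le(1/g(\theta)+d/2)^{-1}$, so $\Delta\ge cd$. Taylor's formula gives $\Delta=j(g'-jg^2)(\theta)\,d+O(d^2)$. By \eqref{G3}, $\tilde S_j$ is bounded on $[0,\vt_{n'}]\times\R$. Hence the range $\vt\le\theta/2$ contributes $O(e^{-c\zeta^2})$.

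For $\vt\ge\theta/2$, the event $|Z|>|\zeta|^{1/2}$ contributes $O(e^{-|\zeta|/2})$ to the expectation. So by \eqref{asS}, $\zeta^{2j-2}$ times the expectation tends uniformly to $D^{2j-2}d_j(\vt)$. The substitution $d=x/\zeta^2$ and dominated convergence now give \eqref{asw}. All these estimates are locally uniform in $\theta$, and the claim follows by induction.

At $\theta=\vt_n$ we have $g'=ng^2$. Comparing \eqref{asS}--\eqref{asw} with \eqref{R} gives $c_j=(2\kappa/g^2)^jt_j$ at this point, and hence
\[
d_n(\vt_n)=\kappa(\vt_n)\big(2\kappa(\vt_n)/g(\vt_n)^2\big)^{n-1}R_n(s)\ne0 .
\]

\noindent{\bf Step 5: Blow-up.} By Step 4, there are an open interval $\mathcal I\ni\vt_n$ with closure in $(0,\vt_{n'})$, a number $\xi_0>0$ and a fixed sign such that
\[
\pm S_n(\vt,\xi)\ge c|\xi|^{2-2n}e^{ng(\vt)\xi^2/2},\qquad\vt\in\mathcal I,\quad|\xi|\ge\xi_0 .
\]
Fix $\zeta\in(0,\varrho)$ and write
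\[
w_n(\theta,\zeta)=\int_0^\theta\!\!\int_\R S_n(\vt,\xi)\frac{e^{-(\xi-\zeta)^2/(2(\theta-\vt))}}{\sqrt{2\pi(\theta-\vt)}}\dd\xi\dd\vt .
\]
Let $\theta\uparrow\Theta_n$. The part with $\vt\notin\mathcal I$ stays bounded, by \eqref{G3}, \eqref{tilt} and the strict inequality in \eqref{G2}. So does the part with $\vt\in\mathcal I$ and $|\xi|\le\xi_0$. The remaining integrand has one sign. By Fatou's lemma, the modulus of its integral has lower limit at least
\[
c\int_{\mathcal I}\int_{\xi_0}^\infty\xi^{2-2n}\exp\Big\{\frac{\xi^2}{2}\Big(ng(\vt)-\frac1{\Theta_n-\vt}\Big)+\frac{\zeta\xi}{\Theta_n}\Big\}\dd\xi\dd\vt .
\]
The function $ng(\vt)-1/(\Theta_n-\vt)$ is smooth on the closure of $\mathcal I$ and attains its maximum $0$ at $\vt_n$. It is therefore at least $-C(\vt-\vt_n)^2$. Restricting to $|\vt-\vt_n|\le1/\xi$ and to $\xi\geq\xi_1$, with $\xi_1$ large, bounds the last integral below by
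\[
c\int_{\xi_1}^\infty\xi^{1-2n}e^{\zeta\xi/\Theta_n}\dd\xi=\infty .
\]
Thus $|w_n(\theta,\zeta)|\to\infty$ as $\theta\uparrow\Theta_n$, which contradicts Step 3. \qed

\end{document}
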